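# Community detection in sparse coevolving graphs: a sharp threshold for two symmetric communities under any pairwise rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual detectability threshold for time-evolving communities rests on two assumptions: labels evolve independently of the graph, and the lifetime of an edge says nothing about its endpoints. This article drops both. We study two symmetric communities in a sparse, stationary, continuous-time network. Nodes meet in pairs, one encounter at a time, and switch community at a positive rate between encounters. An arbitrary symmetric rule decides who meets, for how long (with finite mean), what is recorded, and how the participants change each other's labels.

For every such rule, we prove that one explicit number $r$ decides detectability. If $r\le 1$, no estimator beats random guessing, even from the entire past and future of the network. If $r>1$, an algorithm that knows the rule succeeds with $O(n\log n)$ operations, after observing the $n$ nodes for a time $O(\log n)$. For example, suppose that at each contact one of the two participants, chosen at random and not recorded, copies the other. Then no contact rate makes the communities detectable unless $c_{\rm in}/c_{\rm out}$ exceeds the golden ratio.

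## 1 Introduction

In a sparse block model with two equal communities, average degree $c$ and label correlation $\lambda$ across edges, reconstruction is possible exactly when $c\lambda^2>1$ [3–6]. Ghasemian et al. [2] considered labels that persist with probability $\eta$ between snapshots, and predicted the long-horizon threshold

$$c\lambda^2>\frac{1-\eta^2}{1+\eta^2}.$$

Dall'Amico, Couillet and Tremblay [1] designed a dynamical Bethe-Hessian aimed at this threshold. They also discussed persistent edges, which they propose to delete after their first appearance, following [9].

Two basic features of social networks are absent from these models. The first is *influence*: people choose similar partners, and they also become similar to their partners. This feedback is the subject of the literature on coevolving networks [7, 8]. The second is *informative persistence*: a tie may last longer while its endpoints agree, so that deleting repeated edges discards signal.

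Informative edge attributes and Markovian edges have been analyzed for labels that do not change [10, 11]. Sharp results for multilayer and dynamical models [12, 13] concern labels generated independently of the graph. To our knowledge, no sharp threshold was available for labels that respond to the graph, or for drifting labels that control the duration of ties.

The obstacle is on the impossibility side. For two communities, the Kesten-Stigum bound [14] is tight because information on a tree is at most the sum of the contributions of single paths [15]. With influence, this is false. Suppose that two independent nodes meet and, with probability one half, both switch community. Their four labels, before and after, are pairwise independent, yet any three determine the fourth. Parity constraints of this kind are a standard source of gaps between what is possible and what is efficiently achievable.

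We show that no such gap appears when encounters are pairwise. Specifically,

1. For two symmetric communities and exclusive pairwise encounters, we find the exact threshold of every rule, including the critical case (Theorem 1). The converse combines a known comparison with erasure channels and an inequality on triples of labels, which replaces subadditivity.
2. We reach the threshold with a power iteration along time, given the rule and a horizon of order $\log n$.
3. We obtain explicit thresholds for imitation and for community-dependent edge lifetimes (Corollaries 1 and 2). We also show that the criterion fails for meetings of four nodes (Proposition 1).

The closest technical precedents are [16, 17]. They prove tightness of the Kesten-Stigum bound for hypergraph block models with hyperedges of size three and four, whose probability depends on whether all labels agree. The use of channel comparison at a factor with several inputs comes from that line of work and from [18]. Here the factors are arbitrary, and past and future play different roles.

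**Notations.** Limits are taken as $n\to\infty$ with all other parameters fixed. The constant $C$ may depend on these parameters. For a random sign $\xi$ and an observation $Z$, we write $\mathcal I(\xi\mid Z)=\mathbb E\big[\mathbb E[\xi\mid Z]^2\big]$.

## 2 Model and setting

### 2.1 The coevolving block model

**Definition 1.** A *rule* is a probability distribution $\pi$ on *marks* $\omega=(\ell,P_\omega)$. Here $\ell\ge0$ is a duration, with $\bar\ell=\mathbb E_\pi\ell<\infty$. The second component $P_\omega$ is a law for $(X_1,X_2,Y_1,Y_2)\in\{\pm1\}^4$ that is invariant under flipping all four signs.

The $X_i$ are the labels of the participants when an encounter starts, and the $Y_i$ are their labels when it ends. We write $\rho_\omega(\cdot,\cdot)$ for correlations under $P_\omega$, and set $\lambda_\omega=\rho_\omega(X_1,X_2)$ and $\lambda=\mathbb E_\pi\lambda_\omega$.

Fix $c,\gamma>0$. At time $t$, each of $n$ nodes is either engaged in an encounter or *free*, with a label $\sigma_i(t)\in\{\pm1\}$. Let $N_t$ be the number of free nodes. Two kinds of events occur.

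- Each free node flips its label at rate $\gamma/2$.
- Each ordered pair of distinct free nodes, with labels $x=(x_1,x_2)$, starts an encounter with mark in $d\omega$ and outcome $y=(y_1,y_2)$ at rate
$$\frac{2c}{N_t-1}\,P_\omega(x,y)\,\pi(d\omega).\tag{1}$$
After a time $\ell$, the two nodes become free with labels $y_1,y_2$.

A pair thus meets at a rate proportional to $1+\lambda x_1x_2$, and a free node finds a partner at rate about $c$. Instantaneous contacts correspond to $\ell=0$.

Equation (1) covers any finite family of flip-invariant pair rates with an arbitrary observed record that includes the duration. Indeed, Bayes' formula gives the law $P_\omega$ of the four labels given the record. Given $(\ell,P_\omega)$, the rest of the record is independent of the labels.

The ongoing encounters are dominated by an infinite-server queue with finite mean service time. The process therefore regenerates, in finite mean time, at the state where all nodes are free with label $+1$. We work with its stationary version on $t\in\mathbb R$.

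The observer sees the *network* $\mathcal G$, consisting of the starting time, the ordered pair and the mark of every encounter. No label is observed. An estimate $\hat\sigma$ of the labels at time $t$ is scored by

$${\rm ov}(\hat\sigma)=\frac1{N_t}\Big|\sum_{i\text{ free at }t}\hat\sigma_i\,\sigma_i(t)\Big|,$$

with ${\rm ov}=0$ if $N_t=0$. The fraction of free nodes tends to $\varphi=1/(1+c\bar\ell)$, which equals one for instantaneous contacts.

### 2.2 The detectability threshold

Three averages summarize a rule:

$$S=\mathbb E_\pi\,\rho_\omega(X_1,X_2)^2,\qquad A=\mathbb E_\pi\,\rho_\omega(Y_1,Y_2)^2,\qquad R=\frac12\sum_{i,j=1}^2\mathbb E_\pi\,\rho_\omega(X_i,Y_j)^2 .$$

They measure *selection* at the start of an encounter, *alignment* at its end, and *retention* of information through it. Let $\kappa=c/(c+2\gamma)$, which is the mean squared correlation across a free period. Define

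$$M=\kappa\begin{pmatrix}R&A\\ S&R\end{pmatrix},\qquad r=\kappa\big(R+\sqrt{SA}\big).\tag{2}$$

The number $r$ is the largest eigenvalue of $M$. This matrix propagates weak information arriving from the past and from the future, and plays the role of the matrix $M_\infty$ of [1].

## 3 Main results

### 3.1 One threshold for every rule

**Theorem 1.** *Consider the model of Section 2.1, with any rule and any $c,\gamma>0$.*

*(i) If $r\le1$, then $\mathbb E\,{\rm ov}(\hat\sigma)\to0$ for every estimator of the labels at a given time, even one that uses the whole network on $\mathbb R$.*

*(ii) If $r>1$, then for every $\varepsilon>0$ there are $\delta>0$ and parameters of Algorithm 1, independent of $n$, such that*
$$\liminf_n\ \mathbb P\big({\rm ov}(\hat\sigma)\ge\delta\big)\ge1-\varepsilon .$$
*The algorithm knows the model, reads the network on $[0,T]$ with $T=O(\log n)$, and estimates the labels at time $T$. Its expected cost is $O(n\log n)$ arithmetic operations.*

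We call the communities *detectable* in case (ii). The theorem is proved in Appendices A–C.

As a check, take instantaneous contacts with a single mark and $Y=X$. Then $S=A=\lambda^2$ and $R=1+\lambda^2$, so $r>1$ reads $c\lambda^2>\gamma$. This is the continuous-time limit of the threshold of [1, 2].

### 3.2 Social influence

Influence alone never reveals the communities. If $S=0$, then $X_1$ and $X_2$ are uncorrelated under almost every $P_\omega$. Bessel's inequality gives $R\le1$, so $r<1$. Combined with selection, influence can move the threshold in either direction.

**Corollary 1.** *Let contacts be instantaneous, with $c_{\rm in}/c_{\rm out}=(1+\lambda)/(1-\lambda)$. At each contact, with probability $p$, a uniformly chosen participant copies the other. Neither the copying nor its direction is observed. With $z=p(1-\lambda)/2$, the communities are detectable if and only if*

$$c\,\big[(\lambda+z)^2-z\big]>\gamma.\tag{3}$$

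For $z>0$, imitation increases the bracket exactly when $2\lambda+z>1$. When the bracket is not positive, the communities are undetectable *at every contact rate*. For $p=1$ this happens exactly when $\lambda\le\sqrt5-2$, that is,

$$\frac{c_{\rm in}}{c_{\rm out}}\le\frac{1+\sqrt5}{2}.$$

Without influence there is no such regime, since any $\lambda\ne0$ is detectable for large $c$.

The barrier comes from the hidden direction of copying. If $p=1$ and the observer knows who copies whom, then $S=\lambda^2$, $A=1$ and $R=1+\lambda^2$. The condition becomes $c(\lambda^2+|\lambda|)>2\gamma$.

### 3.3 Edge persistence

Let $\mu_+,\mu_->0$ be the death rates of edges whose endpoints agree and disagree. Put

$$b_\pm=\frac{1\pm\lambda}2,\qquad k_\pm(u)=b_\pm\mu_\pm e^{-\mu_\pm u},\qquad \Lambda=\int_0^\infty\frac{(k_+-k_-)^2}{k_++k_-}\,du .$$

**Corollary 2.** *Suppose that there is no influence and that lifetimes are observed.*

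*(a) Let each instantaneous contact create an edge whose death rate is fixed by the labels at its creation. A node may hold any number of edges. The communities are detectable if and only if $c\Lambda>\gamma$.*

*(b) Let ties be exclusive, let tied nodes keep flipping at rate $\gamma/2$, and let the death rate follow the current labels. Set $\boldsymbol b=(b_+,b_-)^\top$, $\boldsymbol\mu=(\mu_+,\mu_-)^\top$, $Z={\rm diag}(1,-1)$ and*

$$Q=\begin{pmatrix}-\gamma-\mu_+&\gamma\\ \gamma&-\gamma-\mu_-\end{pmatrix},\qquad d(u)=\boldsymbol b^\top e^{uQ}\boldsymbol\mu .$$

*The communities are detectable if and only if $\kappa(R+\sqrt{SA})>1$, where*

$$S=\int_0^\infty\!\frac{(\boldsymbol b^\top Ze^{uQ}\boldsymbol\mu)^2}{d(u)}du,\quad A=\int_0^\infty\!\frac{(\boldsymbol b^\top e^{uQ}Z\boldsymbol\mu)^2}{d(u)}du,\quad R=\int_0^\infty\!\frac{2e^{-2\gamma u}(k_+^2+k_-^2)}{d(u)}du .$$

*In both cases, if $\mu_+\ne\mu_-$, the communities are detectable for all small enough $\gamma$, even when $\lambda=0$.*

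In case (a) with $\mu_+=\mu_-$, one has $\Lambda=\lambda^2$. Only the creation rate of edges then matters, which agrees with the deletion procedure of [1]. If instead $\lambda=0$ and $\mu_+\neq\mu_-$, that procedure leaves a network independent of the labels, although the communities may be detectable.

### 3.4 The role of pairs

Theorem 1 says that pair correlations determine the threshold, whatever higher-order dependence the rule creates. This does not extend to groups of arbitrary size.

**Proposition 1.** *Let labels flip independently at rate $\gamma/2$. Let each ordered $4$-tuple of nodes whose labels multiply to $+1$ hold an instantaneous meeting at rate $c/(2n^3)$. If $c/\gamma$ is large enough, some estimator has overlap at least $1/2$ with probability tending to one.*

In this model, the labels of distinct participants are asymptotically uncorrelated. The analogue of $r$ is therefore $\kappa<1$.

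## 4 Algorithm

A *spell* is a maximal period during which a node is free, with instantaneous contacts also ending a spell. Regard encounters as vertices and spells as edges. Every vertex then has four *legs*, carrying the labels $X_1,X_2,Y_1,Y_2$.

Fix a window length $T_0$ and a depth $L$, and let $t_j=jT_0$. Let $v$ be free at $t_j$ and $u$ be free at $t_{j-1}$. A *path* from $v$ to $u$ starts at $(v,t_j)$ and follows the spell of $v$ backward in time. On reaching an encounter, it leaves through one of the other three legs. It stays within the window, and visits at most $L$ encounters, all contained in $(t_{j-1},t_j)$. It ends at $(u,t_{j-1})$.

The weight of a path is a product with a factor $e^{-\gamma s}$ for each stretch of spell of length $s$. Each visited encounter contributes the correlation $\rho_\omega$ between the two legs used. Let $(W_j)_{vu}$ be the total weight of the paths from $v$ to $u$.

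> **Algorithm 1** (power iteration along time)
>
> **Input:** the model, constants $T_0,L,B$, and the network on $[0,JT_0]$, where $J=\lceil\log_2n\rceil$.
>
> 1. Draw a standard Gaussian vector $\boldsymbol x$ on the nodes free at time $0$, and subtract its mean.
> 2. For $j=1,\dots,J$, replace $\boldsymbol x$ by $W_j\boldsymbol x$, and subtract its mean.
> 3. Rescale $\boldsymbol x$, if it is nonzero, to have mean square one.
> 4. Return $\hat\sigma_v={\rm sign}(x_v-\zeta_v)$, with the $\zeta_v$ independent and uniform on $[-B,B]$.

Each row and each column of $W_j$ involves fewer than $3^{L+1}$ paths. Hence $\|W_j\|\le3^{L+1}$, and each window costs $O(n)$ operations in expectation.

Non-backtracking paths are the classical tool for sparse graphs [19]. Using fresh data at every step is the idea of the streaming power method [20]. Here the passage of time supplies the fresh data, although labels and graph depend on each other.

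## 5 Concluding remarks

For two symmetric communities with exclusive pairwise encounters, selection, influence and persistence affect detectability only through $r$. No choice of rule produces a phase that is detectable but computationally hard at logarithmic horizons.

Several questions remain. The model has no degree correction. It does not cover overlapping ties whose death rates follow the current labels. Algorithm 1 needs the rule, and we do not determine the threshold for a fixed finite horizon. It would also be useful to find a Bethe-Hessian that handles influence, in the spirit of [1]; see [21] for the static case.

# Supplementary material

## A The local structure of the network

Let $N_t^\pm$ count the free nodes with each label, and let $\Delta_t=N_t^+-N_t^-$. Describe an encounter by $(s,\omega,x,y)$, where $s$ is its starting time. In this appendix, $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

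### A.1 Balance

**Lemma 1.** *We have $\|\Delta_0\|_2+\|N_0-\varphi n\|_2=O(\sqrt n)$. Moreover, fix $H$, and let $h$ be a bounded function supported on encounters that meet $[-H,H]$. Then*

$$\Big\|\sum_{\rm encounters}h-n\int h\,d\mathsf m\Big\|_2=O(\sqrt n),\qquad \mathsf m=\frac{c\varphi}2\,ds\,\pi(d\omega)P_\omega(x,y).$$

*The same holds for the flips out of each label, with the measure $\frac{\gamma\varphi}4ds$.*

*Proof.* Let $n_x$ count the ordered pairs of distinct free nodes with labels $x$. Encounters have intensity

$$\frac{2c\,n_x}{N-1}P_\omega(x,y)\pi(d\omega)=\Big(\frac c2N+O(|\Delta|+1)\Big)P_\omega(x,y)\pi(d\omega).\tag{4}$$

By the martingale isometry, the sum over encounters of a fixed function in $L^2(\mathsf m)$ differs from its compensator by $O(\sqrt n)$ in $L^2$. The same is true for flips.

We have $n_{++}-n_{--}=(N-1)\Delta$ and $n_{+-}=n_{-+}$. By flip invariance, when $N\ge2$, the intensities weighted by $x_1+x_2$ and by $y_1+y_2$ are

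$$c\Delta(1+\lambda_\omega)\pi(d\omega)\quad\text{and}\quad c\Delta\,m_\omega\pi(d\omega).$$

Here $m_\omega=2\mathbb E_\omega[(Y_1+Y_2)\mathbb 1_{X_1=X_2=1}]$, so $|m_\omega|\le1+\lambda_\omega$. When $N\le1$, these expressions are wrong by $O(1)$.

Put $\beta=\gamma+c(1+\lambda)$ and use the identity

$$\Delta_0=\int_{(-\infty,0]}e^{\beta s}\,(d\Delta_s+\beta\Delta_s\,ds).$$

The compensators of flips and of departures into encounters cancel the term $\beta\Delta_s\,ds$. Attributing each return to the starting time of its encounter gives, in $L^2$,

$$\Delta_0=\int_0^\infty k(u)\Delta_{-u}\,du+O(\sqrt n),\qquad k(u)=c\,\mathbb E_\pi\big[m_\omega e^{-\beta(u-\ell)}\mathbb 1_{\ell\le u}\big].$$

Since $\int|k|\le c(1+\lambda)/\beta<1$, stationarity yields $\|\Delta_0\|_2=O(\sqrt n)$.

Next, $n-N_0$ is twice the number of ongoing encounters. With $D_t=N_t-\varphi n$, equation (4) therefore gives

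$$\Big\|D_0+c\int_0^\infty\pi(\ell>u)\,D_{-u}\,du\Big\|_2=O(\sqrt n).$$

The Fourier multiplier of this filter is $(i\xi+c-c\,\mathbb E_\pi e^{-i\xi\ell})/(i\xi)$. It is continuous, equals $1+c\bar\ell$ at zero, and tends to one at infinity. It does not vanish, because $|i\xi+c|>c$ for $\xi\ne0$. Its modulus is thus bounded below. The spectral representation of the stationary process $D$ now gives $\|D_0\|_2=O(\sqrt n)$.

Substituting both bounds into (4), and into the flip intensities $\gamma N^\pm/2$, proves the remaining claims. ∎

### A.2 The limiting tree

A *forward half-tree* starts with a spell that runs forward for an exponential time of rate $c$. It reaches an encounter with mark drawn from $\pi$, through a uniformly chosen $X$-leg. A *backward half-tree* is defined likewise, running backward and arriving through a $Y$-leg. The other three legs carry independent half-trees: backward ones on $X$-legs, and forward ones on $Y$-legs.

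The tree $\mathcal T$ consists of one half-tree of each kind, joined at a root at time $0$. The root label is uniform. Labels flip at rate $\gamma/2$ along spells. At an encounter, the three new labels follow $P_\omega$ conditioned on the label of the leg of arrival.

Each leg is uniform under $P_\omega$. Given the unlabelled tree, the law of the labels is therefore proportional to the product of the factors $P_\omega$ and of the transition weights along spells. By flip invariance, the correlation between two labels is the weight of the path joining them.

The *depth-$L$ neighborhood* of the root consists of the encounters reached after at most $L$ spells, together with the root spell and all spells touching these encounters. Its *boundary* is the set of far ends of the outermost spells. Neighborhoods converge when their shapes and labels eventually agree and their times and marks converge.

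**Lemma 2.** *Let $\Psi$ be a bounded function of the labelled depth-$L$ neighborhood, explored within $[-H,H]$. Suppose that $\Psi$ is almost everywhere continuous under the law of $\mathcal T$. For every $\varepsilon>0$, with probability $1-O(1/n)$,*

$$\Big|\frac1{N_0}\sum_{v\text{ free at }0}\Psi(v)-\mathbb E_{\mathcal T}\Psi\Big|\le\varepsilon\qquad\text{and}\qquad\sup_{|t|\le H}\Big|\frac{N_t^\pm}n-\frac\varphi2\Big|\le\varepsilon .$$

*Proof.* Call *skeleton* the list of flips and encounters, with their times, marks and labels, but without node identities. It prescribes the entries into, and exits from, the two pools of free nodes with labels $\pm1$.

The rates of the skeleton depend only on the pool sizes. Given the skeleton, each exit therefore removes a uniform member of its pool. All admissible ways of matching entries to later exits in $[-H,H]$ are equally likely. Consequently, in reversed time, each entry also removes a uniform member. Revealing a bounded number of matched pairs leaves the rest uniform, with pool sizes changed by $O(1)$.

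First take a deterministic sequence of skeletons with $N_0^\pm/n\to\varphi/2$, whose empirical measures, divided by $n$, converge weakly to those of Lemma 1. Entries and exits have equal limiting rates, so $N_t^\pm/n\to\varphi/2$ uniformly on $[-H,H]$.

Follow a free node with label $x$ forward. Each exit from its pool selects it with probability $(2+o(1))/(\varphi n)$. In the limit it flips at rate $\gamma/2$. For each $i=1,2$, it enters an encounter through leg $X_i$ with intensity

$$\frac c2\,ds\,\pi(d\omega)\,P_\omega(\,\cdot\mid X_i=x).$$

The backward exploration is the same with $Y_i$, since $s\mapsto s+\ell$ preserves Lebesgue measure. A bounded exploration returns to a known event with probability $O(1/n)$. The neighborhood of a uniform free node thus converges in law to that of $\mathcal T$.

It follows that, for large $n$, finitely many conditions on the skeleton suffice for two conclusions: the pool bound holds, and the conditional mean of the average of $\Psi$ is within $\varepsilon/2$ of $\mathbb E_{\mathcal T}\Psi$. Each condition asks that $N_0^\pm/n$, or the normalized sum of one bounded continuous function, be close to its limit. By Lemma 1 and Chebyshev's inequality, they all hold with probability $1-O(1/n)$. We may include among them that there are $O(n)$ exits.

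Finally, reveal the choices at the exits in chronological order. Two different choices at one exit can be coupled by exchanging the two nodes from then on. This rewires two spells. As degrees are at most four, it changes $\sum_v\Psi(v)$ by $O(1)$. Azuma's inequality completes the proof. ∎

## B Undetectability for $r\le1$

### B.1 Two inequalities

Call a channel $s\mapsto Z$ with input $s\in\{\pm1\}$ *symmetric* if, for uniform $s$, the posterior mean $m=\mathbb E[s\mid Z]$ has a symmetric law. Its *strength* is $q=\mathbb Em^2$. The next lemma is the known comparison with erasure channels [16, 18]. We include its proof.

**Lemma 3.** *Let $\xi,s_1,\dots,s_k$ be signs with any joint law. Let each $s_i$ be observed as $Z_i$ through an independent symmetric channel of strength $q_i$. Then*

$$\mathcal I(\xi\mid Z_1,\dots,Z_k)\le\sum_{E\subseteq\{1,\dots,k\}}\ \prod_{i\in E}q_i\prod_{i\notin E}(1-q_i)\ \mathcal I\big(\xi\mid (s_i)_{i\in E}\big).$$

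*Proof.* Consider one channel, and give its input a prior mean $b\in(-1,1)$. With $m$ distributed as for a uniform input, Bayes' formula and symmetry give

$$\mathbb E\,{\rm Var}(s\mid Z)=(1-b^2)\,\mathbb E\frac{1-m^2}{1+bm}=(1-b^2)\,\mathbb E\frac{1-m^2}{1-b^2m^2}\ge(1-b^2)(1-q).$$

Hence ${\rm Var}(\mathbb E[s\mid Z])\le q\,{\rm Var}(s)$ for every prior.

Let $O$ denote the other observations. Given $O$, the quantity $\mathbb E[\xi\mid O,s]$ is affine in $s$. Applying the last bound conditionally on $O$ gives

$$\mathcal I(\xi\mid O,Z)\le(1-q)\,\mathcal I(\xi\mid O)+q\,\mathcal I(\xi\mid O,s).$$

Replace the channels one at a time. ∎

The second inequality limits how much information two labels can carry jointly about a third.

**Lemma 4.** *If the law of the signs $(s_1,s_2,s_3)$ is invariant under flipping all three, then*

$$\mathcal I(s_1\mid s_2,s_3)+\mathcal I(s_2\mid s_1,s_3)\le1+(\mathbb E\,s_1s_2)^2 .$$

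*Proof.* Let $p_{ab}=\mathbb P(s_1=a,s_2=b\mid s_3=1)$. By flip invariance, with $0/0=0$,

$$1-\mathcal I(s_1\mid s_2,s_3)=\sum_b\frac{4p_{+b}\,p_{-b}}{p_{+b}+p_{-b}}\ge4\sum_bp_{+b}\,p_{-b}.$$

Add the corresponding bound for $s_2$. The right-hand sides sum to

$$4(p_{++}+p_{--})(p_{+-}+p_{-+})=1-(\mathbb E\,s_1s_2)^2.\qquad∎$$

### B.2 Non-reconstruction on the tree

Let $m_L$ be the posterior mean of the root label of $\mathcal T$, given the unlabelled depth-$L$ neighborhood and its boundary labels.

**Proposition 2.** *If $r\le1$, then $\mathbb E\,m_L^2\to0$ as $L\to\infty$.*

*Proof.* A half-tree, observed through its unlabelled structure and its depth-$L$ boundary labels, is a symmetric channel from its initial label. Let $f_L$ be its strength for a backward half-tree, and $g_L$ for a forward one. By the Markov property, these decrease to limits $f,g\le\kappa<1$. Lemma 3 gives $\mathbb E\,m_L^2\le f_L+g_L$, so it suffices to show that $f=g=0$.

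*Step 1: the recursion.* Let a bar denote the average over $\omega\sim\pi$ and uniform $i,j\in\{1,2\}$, with $\mathcal I$ computed under $P_\omega$. Define

$$U=\kappa\,\overline{\mathcal I(Y_j\mid X_1,X_2)},\qquad V=\kappa\,\overline{\mathcal I(X_i\mid X_{3-i},Y_j)}.$$

Define $U',V'$ by exchanging the roles of $X$ and $Y$.

A backward half-tree reaches a $Y$-leg, and its first spell multiplies the strength by $\kappa$. The two $X$-legs are seen through channels of strength $f_L$, and the other $Y$-leg through a channel of strength $g_L$. Apply Lemma 3, bound by one the term in which all three legs are revealed, and let $L\to\infty$:

$$f\le(1-g)\big[\kappa Rf(1-f)+Uf^2\big]+g\big[\kappa A(1-f)^2+2V'f(1-f)+\kappa f^2\big].$$

Subtract $f$ and divide by $(1-f)^2(1-g)$. Write $F=f/(1-f)$, $G=g/(1-g)$ and $\nu=1-\kappa R$, which is nonnegative since $r\le1$. We obtain

$$(1-\kappa)F^2G\le-\nu F+\kappa AG-(1-U)F^2+(2V'-1)FG.\tag{5}$$

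The forward half-tree gives, in the same way,

$$(1-\kappa)FG^2\le-\nu G+\kappa SF-(1-U')G^2+(2V-1)FG.\tag{6}$$

*Step 2: constraints on the coefficients.* Apply Lemma 4 to $(X_1,X_2,Y_j)$ and to $(Y_j,X_i,X_{3-i})$. Averaging and using $\kappa\le1$ gives $2V\le1+\kappa S$ and $U+V\le1+\kappa R/2$. Together with their counterparts under the exchange of $X$ and $Y$, these read

$$\begin{aligned}2V-1&\le\kappa S,&\qquad 2V-1+\nu&\le2(1-U),\\ 2V'-1&\le\kappa A,&\qquad 2V'-1+\nu&\le2(1-U').\end{aligned}\tag{7}$$

*Step 3: combining past and future.* Let $(w,w')\ne0$ be a nonnegative left eigenvector of $M$ for the eigenvalue $r$. Since $r\le1$,

$$w'\kappa S\le\nu w,\qquad w\kappa A\le\nu w'.\tag{8}$$

Add $w$ times (5) to $w'$ times (6). By (8), the linear terms are nonpositive. The quadratic terms are

$$\chi FG-w(1-U)F^2-w'(1-U')G^2,\qquad \chi=w(2V'-1)+w'(2V-1).$$

By (7) and (8),

$$\chi\le w\kappa A+w'(2V-1)\le w'(\nu+2V-1)\le2w'(1-U).$$

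Symmetrically, $\chi\le2w(1-U')$. Therefore $\chi\le2\sqrt{ww'(1-U)(1-U')}$, and the quadratic terms are nonpositive by the arithmetic-geometric mean inequality. We conclude that

$$(1-\kappa)\,FG\,(wF+w'G)\le0,$$

so $FG=0$. If $G=0$, then (5) reads $0\le-\nu F-(1-U)F^2$. As $U\le\kappa<1$, this forces $F=0$. If $F=0$, then (6) forces $G=0$ in the same way. ∎

### B.3 Proof of Theorem 1(i)

We follow the reduction from graphs to trees of [4]. By stationarity, take the target time to be $0$. Let $u,v$ be independent uniform free nodes. Let $O$ consist of $\mathcal G$, $u$, $v$, all labels outside the depth-$L$ neighborhood of $v$, and its boundary labels.

By Lemma 2, this neighborhood is a tree contained in $(-H,H)$, except with a probability that vanishes as $n\to\infty$ and then $H\to\infty$. On that event, changing its interior labels does not change the state of the process at times $\pm H$.

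The likelihood of a labelled trajectory on $[-H,H]$ is the product of its jump rates, times the exponential of minus the integrated total rate. For $N_t\ge2$, the total rate is

$$\frac{\gamma+c}2N_t+\frac{c\lambda}2\,\frac{\Delta_t^2-N_t}{N_t-1}.$$

The function $N_t$ is determined by $\mathcal G$. Given $O$, the interior labels therefore follow the conditional law on the tree, tilted by

$$\exp\Big(-\frac{c\lambda}2\int_{-H}^H\frac{\Delta_t^2}{N_t-1}\,dt\Big).$$

Changing the interior labels changes $\Delta_t$ by $O(1)$. By Lemma 2, $\Delta_t/n\to0$ and $N_t/n\to\varphi$ in probability, uniformly on $[-H,H]$. The tilt is thus constant up to a factor tending to one in probability. Hence $\mathbb E[\sigma_v\mid O]-m_L(v)\to0$ in probability.

The function $m_L$ is continuous wherever the boundary labels have positive probability, which holds almost surely on $\mathcal T$. Lemma 2 therefore gives $\mathcal I(\sigma_v\mid O)\to\mathbb E_{\mathcal T}\,m_L^2$.

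With probability tending to one, $\sigma_u$ is known from $O$. For any estimator, we then have

$$\mathbb E\,{\rm ov}(\hat\sigma)^2=\mathbb E[\hat\sigma_u\hat\sigma_v\sigma_u\sigma_v]\le\big(\mathbb E_{\mathcal T}\,m_L^2\big)^{1/2}+o(1).$$

Let $L\to\infty$ and apply Proposition 2. ∎

## C Detectability for $r>1$

### C.1 The gain of one window

Place the root $v$ of $\mathcal T$ at time $T_0$, and define $W$ on the window $[0,T_0]$ as in Section 4. On a tree, the weight of a path is the correlation of its endpoints. We may therefore define the *gain*

$$\Gamma=\mathbb E_{\mathcal T}\sum_uW_{vu}^2=\mathbb E_{\mathcal T}\Big[\sigma_v(T_0)\sum_uW_{vu}\,\sigma_u(0)\Big].\tag{9}$$

**Lemma 5.** *If $r>1$, then $\sup_{T_0,L}\Gamma=\infty$.*

*Proof.* By monotone convergence we may take $L=\infty$. Let $a(t)$ be the expected sum of squared weights of the paths that never change time direction and end on a spell, at time distance $t$ from their start. This function is the same in both directions. It satisfies $e^{-(c+2\gamma)t}\le a(t)\le e^{ct}$.

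Let $R_\omega=\frac12\sum_{i,j}\rho_\omega(X_i,Y_j)^2$. Summing over the number of encounters gives, for $z\ge0$,

$$\int_0^\infty e^{-zt}a(t)\,dt=\frac1{c+2\gamma+z}\sum_{k\ge0}\Big(\frac{c\,\mathbb E_\pi[R_\omega e^{-z\ell}]}{c+2\gamma+z}\Big)^k .$$

If $\kappa R>1$, this diverges for some $z>0$. Then $a$ is unbounded, and $\Gamma\ge a(T_0)$ proves the claim.

If $\kappa R\le1$, the assumption $r>1$ gives $SA>0$ and

$$c\sqrt{SA}\int_0^\infty a(t)\,dt=\frac{\kappa\sqrt{SA}}{1-\kappa R}\in(1,\infty].$$

A backward path turns forward at an encounter with weighted rate $cA$. A forward path turns backward with weighted rate $cS$. A turn causes no time shift.

Allow turns only at encounters shorter than $\ell_0$, and only at times in $I=[\ell_0,T_0-\ell_0]$. These encounters lie in the window. Let $S_0,A_0$ be the correspondingly truncated averages. On $L^2(I)$, define

$$(\mathcal Kh)(t)=\int_{s\in I,\ s<t}a(t-s)h(s)\,ds.$$

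As $|I|\to\infty$, we have $\langle1,\mathcal K1\rangle/|I|\to\int_0^\infty a$. We can therefore fix $\ell_0$ and $T_0$ such that

$$\vartheta:=c\sqrt{S_0A_0}\ \langle1,\mathcal K1\rangle/|I|>1.$$

Consider the paths with $2k$ turns, and bound their first and last stretches by $e^{-(c+2\gamma)T_0}$. This gives

$$\Gamma\ge e^{-2(c+2\gamma)T_0}\,(c^2S_0A_0)^k\,\big\langle1,\mathcal K(\mathcal K^*\mathcal K)^{k-1}1\big\rangle .$$

The kernel is nonnegative, so the inner product is at least $\langle1,(\mathcal K^*\mathcal K)^k1\rangle/\|\mathcal K1\|_\infty$. By Jensen's inequality for the spectral measure, and then Cauchy-Schwarz,

$$\frac{\langle1,(\mathcal K^*\mathcal K)^k1\rangle}{|I|}\ge\Big(\frac{\|\mathcal K1\|^2}{|I|}\Big)^k\ge\Big(\frac{\langle1,\mathcal K1\rangle}{|I|}\Big)^{2k}.$$

Thus $\Gamma\ge\vartheta^{2k}/C$ for every $k$. ∎

### C.2 Proof of Theorem 1(ii)

Choose finite $T_0$ and $L$ with $\Gamma\ge24$. Let $\boldsymbol s_j$ be the vector of labels of the nodes free at $t_j$, centered and normalized to unit length. Put $\Gamma_j=\langle\boldsymbol s_j,W_j\boldsymbol s_{j-1}\rangle$.

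*Step 1: all windows are typical.* Apply Lemma 2 to the two local functions in (9). Since $\|W_j\|$ is bounded, centering the nearly balanced label vectors has a vanishing effect. By stationarity and a union bound, with probability $1-O(J/n)$ we have, for all $j$,

$$\Big|\frac{N_{t_j}^\pm}n-\frac\varphi2\Big|\le\frac\varphi{20},\qquad\Gamma_j\ge\frac\Gamma2,\qquad\|W_j\|_F^2\le1.1\,\Gamma\varphi n.\tag{10}$$

*Step 2: fresh randomness between windows.* At time $t_j$, free nodes with the same label have exchangeable futures. Reconnect their pasts to their futures by an independent uniform label-preserving permutation $\Pi_j$. This preserves the law of the process and the event (10). Up to renaming nodes, it leaves every $W_j$ unchanged and inserts $\Pi_j$ before $W_{j+1}$.

We may thus fix a trajectory satisfying (10), and use only the randomness of the $\Pi_j$ and of the initial vector. The output does not depend on scale, so we also divide $W_j$ by $\Gamma_j$.

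Write the centered iterate as $\boldsymbol x_j=\alpha_j\boldsymbol s_j+\boldsymbol z_j$, where $\boldsymbol z_j$ sums to zero on each community. A uniformly permuted zero-sum vector $\boldsymbol z$ of length $m$ has mean zero and covariance

$$\frac{\|\boldsymbol z\|^2}{m-1}\Big({\rm Id}-\frac{\boldsymbol 1\boldsymbol 1^\top}m\Big).$$

Applying this in each community shows that $\Pi_j\boldsymbol z_j$ has conditional mean zero. Its conditional covariance is at most $\|\boldsymbol z_j\|^2/(0.4\varphi n)$ times the identity, for large $n$.

*Step 3: signal and noise.* The recursion

$$\alpha_j=\alpha_{j-1}+\Gamma_j^{-1}\big\langle W_j^\top\boldsymbol s_j,\ \Pi_{j-1}\boldsymbol z_{j-1}\big\rangle$$

shows that $\alpha_j$ is a martingale. Let $e_j=\mathbb E\alpha_j^2$ and $d_j=\mathbb E\|\boldsymbol z_j\|^2$. Centering is a contraction, and the cross terms have mean zero. Hence, for a constant $C_0$,

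$$e_j\le e_{j-1}+\frac{C_0}n\,d_{j-1},\qquad d_j\le C_0\,e_{j-1}+\frac{\|W_j\|_F^2}{0.4\varphi n\,\Gamma_j^2}\,d_{j-1}\le C_0\,e_{j-1}+\frac12\,d_{j-1}.$$

The last step uses (10) and $\Gamma\ge24$. The quantity $e_j+2C_0d_j/n$ therefore grows by a factor of at most $1+2C_0^2/n$ per step. Since $J=\lceil\log_2n\rceil$,

$$\max_{j\le J}e_j\le(1+o(1))\Big(e_0+\frac{2C_0d_0}n\Big),\qquad d_J\le\frac{d_0}n+2C_0\max_{j\le J}e_j.\tag{11}$$

Let $\mathcal W$ be the whole linear map from the initial vector to $\boldsymbol x_J$, including the initial centering. We use (11) twice.

First take $\boldsymbol x_0=\boldsymbol s_0$, so that $e_0=1$ and $d_0=0$. Then $\alpha_J$ has mean one and variance $o(1)$. Hence $\|\mathcal W^\top\boldsymbol s_J\|\ge1/2$ with probability tending to one.

Next take the Gaussian start, for which $e_0=1$ and $d_0\le n$. Then $\mathbb E\|\boldsymbol x_J\|^2\le C$. Given $\mathcal W$, the variable $\langle\boldsymbol s_J,\boldsymbol x_J\rangle$ is Gaussian with standard deviation $\|\mathcal W^\top\boldsymbol s_J\|$. Gaussian anti-concentration and Markov's inequality provide $\delta_0=\delta_0(\varepsilon)>0$ such that

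$$|\langle\boldsymbol s_J,\boldsymbol x_J\rangle|\ge\delta_0\|\boldsymbol x_J\|>0$$

with probability at least $1-\varepsilon-o(1)$.

*Step 4: rounding.* Write $N=N_{t_J}$, and work on this event. The rescaled vector is centered and the communities are nearly balanced, so $|N^{-1}\sum_vx_v\sigma_v|\ge3\delta_0/4$.

Take $B=4/\delta_0$. Clipping the entries to $[-B,B]$ changes this average by at most $N^{-1}\sum_vx_v^2/B=\delta_0/4$. The conditional mean of $\hat\sigma_v$ is the clipped entry divided by $B$. The conditional mean of $N^{-1}\sum_v\hat\sigma_v\sigma_v$ thus has modulus at least $\delta_0^2/8$. Hoeffding's inequality gives ${\rm ov}(\hat\sigma)\ge\delta_0^2/10$ with conditional probability tending to one. ∎

## D Proofs for the examples

**Corollary 1.** Direct averaging gives

$$\rho(X_1,X_2)=\lambda,\quad\rho(Y_1,Y_2)=\lambda+2z,\quad\rho(X_i,Y_i)=1-z,\quad\rho(X_i,Y_{3-i})=\lambda+z .$$

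The condition $r>1$ is $c(R+\sqrt{SA}-1)>2\gamma$. If $\lambda(\lambda+2z)\ge0$, then

$$R+\sqrt{SA}-1=2\big[(\lambda+z)^2-z\big],$$

which gives (3). Otherwise, $R+\sqrt{SA}-1=-2z(1-z)\le0$ and $(\lambda+z)^2<z^2\le z$, so both conditions fail. For $p=1$, the bracket in (3) equals $(\lambda^2+4\lambda-1)/4$. ∎

**Corollary 2.** In case (a), take $\ell=0$ and $Y=X$, and let the lifetime be the record. It has density $k_++k_-$, and $\lambda_\omega=(k_+-k_-)/(k_++k_-)$. Thus $S=A=\Lambda$ and $R=1+\Lambda$.

In case (b), the product of the two labels is a killed Markov chain with generator $Q$ and initial law $\boldsymbol b$. This gives the duration density $d$ and the formulas for $S$ and $A$.

Each flip of the product is equally likely to come from either participant. Histories with at least one flip therefore contribute nothing to $\mathbb E[X_iY_j]$. It follows that, given the duration $u$,

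$$\rho_\omega(X_i,Y_j)=\frac{e^{-\gamma u}\big(k_+(u)\pm k_-(u)\big)}{d(u)},$$

with the plus sign when $i=j$. This gives $R$. As $\gamma\to0$, Fatou's lemma yields $\liminf r\ge1+2\Lambda$. Finally, $\Lambda>0$ when $\mu_+\ne\mu_-$. ∎

**Proposition 1.** This is the usual union bound for planted parity problems. For $\tau\in\{\pm1\}^n$, let $\bar\tau$ be its mean and let $q_t(\tau)=\langle\tau,\sigma(t)\rangle/n$. Put $t_0=1/(10\gamma)$.

Score $\tau$ by summing the product of its four entries over the meetings in $[-t_0,0]$, and subtracting $cnt_0\bar\tau^4/4$. Given the labels, the meetings form a Poisson process, and the score has mean

$$\frac{cn}4\int_{-t_0}^0q_t(\tau)^4\,dt.$$

By Bernstein's inequality and a union bound, all $2^n$ scores are within $C'n(\sqrt{ct_0}+1)$ of their means with high probability, for an absolute constant $C'$.

With high probability, fewer than $n/20$ nodes flip during the interval. Then $|q_t(\tau)-q_0(\tau)|\le0.1$ for all $t$ and $\tau$. The mean score of $\sigma(0)$ exceeds that of every $\tau$ with $|q_0(\tau)|\le1/2$ by at least $cnt_0(0.9^4-0.6^4)/4$. For large $c/\gamma$, every maximizer therefore has overlap at least $1/2$. ∎

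## References

[1] L. Dall'Amico, R. Couillet, N. Tremblay. Community detection in sparse time-evolving graphs with a dynamical Bethe-Hessian. *NeurIPS*, 2020.

[2] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Physical Review X*, 2016.

[3] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E*, 2011.

[4] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.

[5] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[6] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

[7] P. Holme, M. E. J. Newman. Nonequilibrium phase transition in the coevolution of networks and opinions. *Physical Review E*, 2006.

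[8] R. Durrett et al. Graph fission in an evolving voter model. *PNAS*, 2012.

[9] P. Barucca, F. Lillo, P. Mazzarisi, D. Tantari. Disentangling group and link persistence in dynamic stochastic block models. *Journal of Statistical Mechanics*, 2018.

[10] S. Heimlicher, M. Lelarge, L. Massoulié. Community detection in the labelled stochastic block model. arXiv:1209.2910.

[11] K. Avrachenkov, M. Dreveton, L. Leskelä. Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.

[12] X. Yang, B. Lin, S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. arXiv:2401.08167.

[13] S. Gong, D. Huang, Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

[14] H. Kesten, B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton-Watson processes. *Annals of Mathematical Statistics*, 1966.

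[15] W. Evans, C. Kenyon, Y. Peres, L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.

[16] Y. Gu, Y. Polyanskiy. Weak recovery threshold for the hypergraph stochastic block model. *COLT*, 2023.

[17] Y. Gu, A. Pandey. Community detection in the hypergraph stochastic block model and reconstruction on hypertrees. *COLT*, 2024.

[18] H. Roozbehani, Y. Polyanskiy. Low density majority codes and the problem of graceful degradation. arXiv:1911.12263.

[19] F. Krzakala et al. Spectral redemption in clustering sparse networks. *PNAS*, 2013.

[20] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.

[21] D. Dong, T. McKenzie. Bethe Hessian recovery through the Kesten-Stigum regime. arXiv:2610.41802.
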